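# A QP-FREE NEWTON-TYPE METHOD FOR A CLASS OF MONOTONE VARIATIONAL INEQUALITIES: QUADRATIC CONVERGENCE WITHOUT KKT POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The QP-free method of Kanzow and Qi converges quadratically if its iterates accumulate at a strongly regular Karush-Kuhn-Tucker (KKT) point. We give a QP-free method whose quadratic convergence does not require a KKT point to exist. Let the mapping be monotone, the equality constraints affine and the inequality constraints concave. Let the Jacobian of the mapping and the Hessians of the constraints be locally Lipschitz continuous, and definite outside null spaces that do not depend on the point. If the problem is solvable, the method converges to a solution from every starting point, and the rate is Q-quadratic for the primal variables together with rescaled multipliers. No constraint qualification, uniqueness, strict complementarity or error bound is assumed. Each iteration solves one linear system; finitely many orthogonalizations are needed in addition. Without the null space condition, no deterministic method using a bounded number of evaluations per iteration can guarantee a superlinear rate.

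**Key Words:** Variational inequality problem, Newton's method, quadratic convergence, nonexistence of multipliers, facial reduction.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$, $h:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ be given, and put
$$X:=\{x\mid h(x)=0,\ g(x)\ge0\}.$$
The *variational inequality problem* VIP$(X,F)$ asks for a point $x^*\in X$ with
$$F(x^*)^T(x-x^*)\ge0\quad\text{for all }x\in X.$$
Its solution set is denoted by $S$. Throughout, the first derivative of $F$ and the second derivatives of $h$ and $g$ exist and are locally Lipschitz continuous.

With $w=(x,y,z)$ and $L(w):=F(x)+\nabla h(x)y-\nabla g(x)z$, the *KKT system* reads
$$L(w)=0,\quad h(x)=0,\quad g(x)\ge0,\quad z\ge0,\quad z^Tg(x)=0.\tag{1}$$
The Fischer function $\varphi(a,b):=\sqrt{a^2+b^2}-a-b$ turns it into the problem
$$\min\ \Psi(w):=\tfrac12\Big(\|L(w)\|^2+\|h(x)\|^2+\sum_{j=1}^m\varphi(g_j(x),z_j)^2\Big)\quad\text{s.t.}\quad z\ge0.\tag{2}$$
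Kanzow and Qi [14] solve (2) with one linear system per iteration and nonnegative multipliers. Accumulation points of their method are stationary for (2). Their main result [14, Theorem 5.10] gives Q-quadratic convergence when one accumulation point is a strongly regular KKT point.

Strong regularity has since been relaxed considerably. Wright [24] and Fernández and Solodov [12] allow nonunique multipliers under second-order conditions. Dan, Yamashita and Fukushima [7] treat degenerate, nonisolated solutions of monotone complementarity problems. The LP-Newton method [8] and the constrained Levenberg-Marquardt method converge quadratically under a piecewise error bound, in particular at noncritical multipliers [13].

These theorems all concern convergence to a solution of a system such as (1). Without a constraint qualification, however, (1) may be unsolvable even for strongly monotone affine $F$ and concave quadratic $g$. Passing to the Fritz John system does not restore a Lipschitzian error bound, see Example 6.1.

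Several approaches do apply to such problems:

- One can linearize only $F$ and keep $X$ in the subproblems [20, 15]. Each subproblem then contains the degenerate nonlinear constraints.
- The theory of $p$-regularity gives local methods based on higher derivatives and higher-order regularity assumptions [6].
- Facial reduction [1, 3, 5, 17] restores multipliers, but requires an exactly feasible point or exact solutions of auxiliary problems.

We remove the KKT point from the hypotheses of [14, Theorem 5.10] for a class of monotone problems. Our method has the following properties:

(a) It is well-defined for every VIP$(X,F)$, and its inequality multipliers are nonnegative.

(b) An iteration solves one positive definite linear system. Iterations are grouped into stages, and each stage needs one additional orthogonalization.

(c) On an arbitrary problem, unless its iterates escape to infinity within a stage, it either converges Q-quadratically to a Fritz John point or generates outer iterates whose accumulation points are stationary for (2). In the second case no accumulation point is a strongly regular KKT point.

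(d) Let $F$ be monotone, $h$ affine and $g$ concave, and let $F$ and the maps $-\nabla g_j$ have fixed null spaces (Definition 2.4). If $S\neq\emptyset$, there are only finitely many stages, and the last one converges Q-quadratically to a point whose primal part lies in $S$.

Property (d), proved under a somewhat weaker hypothesis in Theorem 5.6, is the main result. It covers every solvable convex quadratically constrained quadratic program and every solvable geometric program in convex form. We know of no published method with linear systems, linear programs or quadratic programs as subproblems for which a superlinear rate has been proved on this class.

The method computes approximate KKT points of regularized problems. Their multipliers may diverge, but they separate into groups of different orders of magnitude. We rescale each group and give it its own stationarity equation, posed on a subspace on which the larger groups have no effect. The resulting smooth system is solvable and has a Lipschitzian error bound, even if (1) is unsolvable.

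Several ingredients are borrowed. The subspaces are the directions of constancy used in [19, 3], and Lemma 5.3 is a facial reduction argument as in [1, 5]. Normalizing divergent multipliers is standard for sequential optimality conditions [2]. Grouping variables at large gaps is an idea of Vavasis and Ye [22]. Regularized merit functions appear in [9], and a switch to a smooth local system appears in [7, 24]. Our contribution is to show that all reduction steps can be read off one approximate solution and then carried out simultaneously, at a quadratic rate.

Section 2 collects background material and Section 3 states the algorithm. Sections 4 and 5 treat global and local convergence. Section 6 gives an example and a lower bound, and Section 7 discusses limitations.

As for notation, $M'(x)$ is the Jacobian of a map $M$ and $\nabla M(x)$ its transpose. Vector norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm. We write $W:=\{(x,y,z)\mid z\ge0\}$, and $\Pi$ is the projection onto $W$.

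## 2 Mathematical Background

We begin with three known results. The first concerns the continuously differentiable function $\psi:=\frac12\varphi^2$, see [10, 21].

**Proposition 2.1** *Let $t\in\mathbb R$, $z\ge0$ and $(a,b):=\nabla\psi(t,z)$. Then*
$$|\min\{t,z\}|\le2|\varphi(t,z)|,\qquad |\varphi(t,z)|\le2|a+b|,\qquad ab\ge0,\qquad a\le z,\qquad b\le z.$$

The first inequality follows from [21]. For the others, note that away from the origin both partial derivatives of $\varphi$ are nonpositive, with sum at most $\sqrt2-2$. If $\varphi\ge0$, then $a,b\le0$. If $\varphi<0$, then $t,z>0$, both derivatives lie in $[-1,0]$, and $|\varphi|\le z$.

**Proposition 2.2** ([4, Proposition 2.3.3]) *Let $f$ be continuously differentiable, let $w\in W$ be nonstationary for minimizing $f$ on $W$, and put $w(t):=\Pi(w-t\nabla f(w))$. There is a largest $t\in\{1,\frac12,\frac14,\dots\}$ with*
$$f(w(t))\le f(w)+\tfrac14\nabla f(w)^T(w(t)-w).$$
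*Every accumulation point of a sequence of such steps is stationary.*

We call the move from $w$ to this $w(t)$ a *projected gradient step* for $f$.

**Proposition 2.3** ([18, Theorem 3.1]) *Let $w^*$ be a strongly regular KKT point and $J_+:=\{j\mid z_j^*>0\}$. Then the following matrix is nonsingular:*
$$\begin{pmatrix}L'_x(w^*)&\nabla h(x^*)&-\nabla g_{J_+}(x^*)\\ h'(x^*)&0&0\\ g'_{J_+}(x^*)&0&0\end{pmatrix}.\tag{3}$$

We next describe the problem class.

**Definition 2.4** A continuously differentiable map $M:\mathbb R^n\to\mathbb R^n$ has a *fixed null space* if there is a subspace $N$ such that, for every $x$,
$$M'(x)^Tv=0\quad\text{for }v\in N,\qquad v^TM'(x)v>0\quad\text{for }v\notin N.$$

Strongly monotone maps qualify, with $N=\{0\}$. So do the composite maps $A^TM_0(Ax)+c$ with $M_0'$ everywhere positive definite and not necessarily symmetric. For the gradient of a convex function, the condition says that the null space of the Hessian is independent of $x$. Affine, convex quadratic and log-sum-exp functions have this property.

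We treat the mapping, the constraints and a regularization term alike by setting
$$F_0:=F,\qquad F_j:=-\nabla g_j\ \ (j=1,\dots,m),\qquad F_{m+1}(x):=x.$$
With $x^0$ denoting the primal starting point of the algorithm, let
$$D_j:=\{v\mid F_j'(x^0)^Tv=0,\ F_j(x^0)^Tv=0\}.$$

**Lemma 2.5** *Let $F_j$ have a fixed null space.*

*(a) If $v\in D_j$, then $F_j(x)^Tv=0$ for all $x$.*

*(b) If $F_j(x)^Tv=0$ and $v^TF_j'(x)v=0$ at some $x$, then $v\in D_j$.*

**Proof.** In both cases $v^TF_j'(x)v$ vanishes at some point, so $v\in N$. The function $x\mapsto F_j(x)^Tv$ therefore has gradient $F_j'(x)^Tv=0$ everywhere. It vanishes at one point, hence at all points. $\square$

Let $J_X$ and $J_S$ be the sets of those $j\in\{1,\dots,m\}$ for which $g_j$ vanishes identically on $X$ and on $S$, respectively. Then $J_X\subseteq J_S$.

**Assumption 2.6** *$F$ is monotone, $h$ is affine, every $g_j$ is concave, and $S\ne\emptyset$. Moreover, one of the following holds:*

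*(A) $F$ and the maps $F_j$, $j\in J_S$, have fixed null spaces.*

*(B) The maps $F_j$, $j\in J_X$, have fixed null spaces, and at some $x^*\in S$ the matrix $F'(x^*)$ is positive definite on $\{v\mid h'v=0,\ F(x^*)^Tv=0\}$.*

The algorithm does not need to know $J_X$, $J_S$, or which case holds. If $g(x)>0$ at some $x\in X$, then $J_X=\emptyset$, and (B) imposes no null space condition.

By Minty's lemma [10], monotonicity of $F$ and convexity of $X$ give
$$S=\{x\in X\mid F(x')^T(x-x')\le0\text{ for all }x'\in X\}.\tag{4}$$
In particular, $S$ is convex. Define
$$D:=\ker h'\cap D_0\cap\bigcap_{j\in J_S}D_j\quad\text{in case (A)},\qquad D:=\{0\}\quad\text{in case (B)}.$$

**Lemma 2.7** *Under Assumption 2.6, the difference of any two solutions belongs to $D$.*

**Proof.** Let $x,\bar x\in S$ and $v:=x-\bar x$, so that $h'v=0$. The function $t\mapsto F(\bar x+tv)^Tv$ is nondecreasing, nonnegative at $0$ and nonpositive at $1$. It therefore vanishes on $[0,1]$. For $j\in J_S$, the function $t\mapsto F_j(\bar x+tv)^Tv$ also vanishes there, because $g_j$ vanishes on the segment. Hence
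$$F_j(\bar x)^Tv=0,\qquad v^TF_j'(\bar x)v=0\qquad\text{for }j\in\{0\}\cup J_S.$$
In case (A), apply Lemma 2.5 (b). In case (B), the choice $\bar x=x^*$ gives $v=0$, so $S=\{x^*\}$. $\square$

## 3 Statement of Algorithm

Assumption 2.6 is not used in this section. For $\varepsilon\in(0,1)$, define
$$T_\varepsilon(w):=\begin{pmatrix}T^x\\T^y\\t\end{pmatrix}:=\begin{pmatrix}L(w)+\varepsilon x\\-h(x)+\varepsilon y\\g(x)+\varepsilon z\end{pmatrix},\qquad
\Phi_\varepsilon(w):=\begin{pmatrix}T^x\\T^y\\(\varphi(t_j,z_j))_{j=1}^m\end{pmatrix},$$
and $\Psi_\varepsilon:=\frac12\|\Phi_\varepsilon\|^2$. For $w\in W$, we measure stationarity by
$$s_\varepsilon(w):=w-\Pi(w-\nabla\Psi_\varepsilon(w)),\qquad\sigma_\varepsilon(w):=\nabla\Psi_\varepsilon(w)^Ts_\varepsilon(w).$$
The continuous function $\sigma_\varepsilon$ satisfies $\sigma_\varepsilon\ge\|s_\varepsilon\|^2$ and vanishes exactly at the stationary points of $\Psi_\varepsilon$ on $W$.

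A *chain* is a list $\mathcal I=(I_1,\dots,I_r)$ of disjoint nonempty subsets of $\{0,\dots,m+1\}$, called its *levels*. It is *complete* if $0$ belongs to some level and $m+1$ belongs neither to this level nor to an earlier one. Put
$$E_i:=\ker h'(x^0)\cap\bigcap_{j\in I_1\cup\dots\cup I_{i-1}}D_j,\qquad i=1,\dots,r+1,$$
and let $P_i$ be the orthogonal projector onto $E_i$.

Let $u=(x,y,\lambda)$, where $\lambda$ has one component for each index in the chain. We write $R_{\mathcal I}(u)=0$ for the system
$$\begin{aligned}
\sum_{j\in I_1}\lambda_jF_j(x)+\nabla h(x)y&=0,\\
P_i\sum_{j\in I_i}\lambda_jF_j(x)&=0,\qquad i=2,\dots,r,\\
h(x)=0,\qquad g_j(x)&=0\qquad\text{for all }j\in\{1,\dots,m\}\text{ in the chain}.
\end{aligned}\tag{5}$$
Its first $r$ blocks are the *level equations*. A zero $\bar u=(\bar x,\bar y,\bar\lambda)$ of $R_{\mathcal I}$ is *admissible* if $\bar x\in X$ and $\bar\lambda>0$.

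We obtain chains from a pair $(w,\varepsilon)$ by means of the weights
$$\omega_0:=1,\qquad\omega_j:=z_j\ \ (j=1,\dots,m),\qquad\omega_{m+1}:=\varepsilon.$$
They satisfy
$$T^x=\sum_{j=0}^{m+1}\omega_jF_j(x)+\nabla h(x)y.\tag{6}$$
List the indices of positive weight in order of decreasing weight, and form the quotient of each weight and its successor. Let the threshold $\theta$ be $1$ or one of these quotients. Cutting the list wherever the quotient exceeds $\theta$ produces groups $I_1,I_2,\dots$.

If $0$ and $m+1$ lie in different groups, then $\theta$ yields two *candidates*. One consists of the groups up to and including that of $0$, the other of the groups up to and including that of $m+1$. There are at most $2(m+2)$ candidates, and all are complete chains. With $\mu_i$ the largest weight in $I_i$, the *initial point* of a candidate is
$$(x,\ y/\mu_1,\ \lambda),\qquad\lambda_j:=\omega_j/\mu_i\quad(j\in I_i).\tag{7}$$

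**Algorithm 3.1** *(QP-free Multilevel Newton-type Algorithm)*

**(S.0) (Initialization)** Choose $w^0\in W$. Set $w:=w^0$ and $k:=1$.

**(S.1) (Regularized Steps)** Set $\varepsilon:=\varepsilon_k:=2^{-k}$. As long as
$$6\big(1+\|T_\varepsilon'(w)\|_F\big)\sqrt{\sigma_\varepsilon(w)}\le\varepsilon^3\tag{8}$$
fails, repeat the following. Choose $H$ in Clarke's generalized Jacobian $\partial\Phi_\varepsilon(w)$ and solve
$$\big(H^TH+\|\Phi_\varepsilon(w)\|^2I\big)d=-\nabla\Psi_\varepsilon(w).$$
If $\Psi_\varepsilon(\Pi(w+d))\le\frac12\Psi_\varepsilon(w)$, replace $w$ by $\Pi(w+d)$. Otherwise take a projected gradient step for $\Psi_\varepsilon$.

**(S.2) (Candidates)** Set $w^k:=w$ and form the candidates of $(w^k,\varepsilon_k)$.

**(S.3) (Fast Steps)** For each candidate $\mathcal I$ in turn, perform the following *run* with $R:=R_{\mathcal I}$, starting at the point $u^0$ given by (7). At $u^\ell=(\xi^\ell,\eta^\ell,\lambda^\ell)$, solve
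$$\big(R'(u^\ell)^TR'(u^\ell)+\|R(u^\ell)\|^2I\big)d^\ell=-R'(u^\ell)^TR(u^\ell),\tag{9}$$
taking $d^\ell:=0$ if $R(u^\ell)=0$. Continue with $u^{\ell+1}:=u^\ell+d^\ell$ if
$$\begin{aligned}
&\|R(u^\ell)\|+\|\min\{0,g(\xi^\ell)\}\|\le k\|d^\ell\|,\qquad\lambda^{\ell+1}\ge\tfrac12\lambda^0,\\
&\|d^\ell\|\le\min\{\tfrac14,\ k\|d^{\ell-1}\|\}\,\|d^{\ell-1}\|\qquad(\text{required only for }\ell\ge1).
\end{aligned}\tag{10}$$
Otherwise abandon the run.

**(S.4) (Update)** If every run has been abandoned, keep $w=w^k$, increase $k$ by one and return to (S.1).

A pass through (S.1)–(S.4) is a *stage*, and $w^k$ is its *outer iterate*. A run that is never abandoned is called *final*. If $d^\ell=0$ passes (10), the run is final and constant from then on, so one may stop.

The tests (10) force a final run to converge quadratically. The substance of the analysis is that a final run occurs and that its limit solves the problem.

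The space $E_i^\perp$ is spanned by the columns of $\nabla h(x^0)$ and by $F_j(x^0)$ and the columns of $F_j'(x^0)$, for $j$ in earlier levels. All candidates of a stage use the same ordering, so one Gram-Schmidt sweep supplies all their projectors. These do not change during a run.

**Theorem 3.2** *Algorithm 3.1 is well-defined for every VIP$(X,F)$. Its iterates satisfy $z\ge0$ in (S.1) and $\lambda^\ell>0$ in (S.3).*

**Proof.** If (8) fails, then $w$ is nonstationary. Hence $\Phi_\varepsilon(w)\ne0$, the matrix in (S.1) is positive definite, and Proposition 2.2 applies. The matrix in (9) is positive definite whenever $R(u^\ell)\neq0$. The sign conditions follow from the projections, (7) and (10). $\square$

## 4 Global Convergence

We first describe the behaviour on arbitrary problems.

**Theorem 4.1** *Exactly one of the following cases occurs.*

*(a) Some stage $k$ has a final run. This run converges to an admissible zero $\bar u$ of its system (5), and*
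$$\|u^{\ell+1}-\bar u\|\le3k\,\|u^\ell-\bar u\|^2\quad\text{for all }\ell.$$
*The point $\bar x$ is a Fritz John point. If the Mangasarian-Fromovitz condition holds at $\bar x$, it is the primal part of a KKT point.*

*(b) There are infinitely many stages, and every accumulation point of $\{w^k\}$ is stationary for (2).*

*(c) The loop in (S.1) is infinite in some stage, and the norms of its iterates tend to infinity.*

**Proof.** In a final run, (10) gives $\|d^{\ell+1}\|\le\frac14\|d^\ell\|$, so $u^\ell$ has a limit $\bar u$. The first line of (10) shows that $\bar u$ is an admissible zero. Moreover,
$$\|u^{\ell+1}-\bar u\|\le\tfrac43\|d^{\ell+1}\|\le\min\{\tfrac13,\tfrac43k\|d^\ell\|\}\,\|d^\ell\|.$$
Thus $\|u^\ell-\bar u\|\ge\frac23\|d^\ell\|$, and the quadratic estimate follows.

Since $m+1\notin I_1$, the first level equation is a Fritz John condition. If $0\in I_1$, division by $\bar\lambda_0$ gives a KKT point. If $0\notin I_1$, the equation shows that the Mangasarian-Fromovitz condition fails.

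If there are infinitely many stages, then (8) gives $s_{\varepsilon_k}(w^k)\to0$. Along any subsequence with $w^k\to w^*$, we have $\nabla\Psi_{\varepsilon_k}(w^k)\to\nabla\Psi(w^*)$. Hence $w^*$ is stationary for (2).

The remaining possibility is an infinite loop in (S.1). Either $\Psi_\varepsilon$ is halved infinitely often and tends to zero, or eventually only projected gradient steps are taken. In both cases an accumulation point would be stationary for $\Psi_\varepsilon$. But (8) holds near such a point, so none exists. $\square$

For monotone problems, the test (8) controls the residual.

**Lemma 4.2** *Under Assumption 2.6, case (c) of Theorem 4.1 does not occur, and every outer iterate satisfies $\|\Phi_{\varepsilon_k}(w^k)\|\le\varepsilon_k^2$.*

**Proof.** On $W$, the matrix $L_x'(w)=F'(x)-\sum_jz_j\nabla^2g_j(x)$ is positive semidefinite, and the off-diagonal blocks of $T_\varepsilon'(w)$ form a skew-symmetric matrix. Hence
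$$\pi^TT_\varepsilon'(w)\pi\ge\varepsilon\|\pi\|^2\quad\text{for all }\pi\text{ and all }w\in W.\tag{11}$$

We show that $\Psi_\varepsilon$ has bounded level sets in $W$ by the argument of [11]. Suppose that $\Phi_\varepsilon$ is bounded along an unbounded sequence in $W$. Pass to a subsequence on which the coordinates in a nonempty set $J$ tend to $\pm\infty$ and the others are bounded. Then $T_\varepsilon(w)_J$ is bounded by Proposition 2.1. Setting the coordinates in $J$ to zero gives a bounded sequence $\tilde w\in W$, and (11) yields
$$\varepsilon\|w_J\|^2\le w_J^T\big(T_\varepsilon(w)-T_\varepsilon(\tilde w)\big)_J=O(\|w_J\|).$$
This is a contradiction. Since $\Psi_\varepsilon$ does not increase in (S.1), case (c) is excluded.

Now fix $w\in W$, and omit $w$ and $\varepsilon$ from the notation. Put $(a_j,b_j):=\nabla\psi(t_j,z_j)$ and $\pi:=(T^x,T^y,a)$. The gradient $\gamma:=\nabla\Psi_\varepsilon(w)$ is
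$$\gamma=(T')^T\pi+(0,0,b).$$
For each coordinate $i$, either $s_i=\gamma_i$, or $i$ corresponds to some $z_j$ and $0\le z_j=s_i<\gamma_i$. In the second case $\pi_i\gamma_i\le s_i\gamma_i$, because $a_j\le z_j$. All products $s_i\gamma_i$ are nonnegative. Using $a^Tb\ge0$ and (11), we obtain
$$\varepsilon\|\pi\|^2\le\pi^T\gamma\le\|\pi\|\sqrt\sigma+\sigma.$$
Therefore $\|\pi\|\le2\sqrt\sigma/\varepsilon$.

If $i$ corresponds to $z_j$, then
$$|b_j|\le|s_i|+|((T')^T\pi)_i|.$$
This is immediate when $s_i=\gamma_i$. Otherwise it follows from $-((T')^T\pi)_i<b_j\le z_j=s_i$. Proposition 2.1 now gives
$$\|\Phi_\varepsilon(w)\|\le2(\|\pi\|+\|b\|)\le6(1+\|T'\|_F)\sqrt\sigma/\varepsilon,$$
and (8) completes the proof. $\square$

The multipliers may be unbounded. The primal iterates are bounded, even if $S$ is not.

**Lemma 4.3** *Let Assumption 2.6 hold, and suppose that there are infinitely many stages. Then $\{x^k\}$ is bounded, and its accumulation points belong to $X$.*

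**Proof.** We suppress the index $k$. Lemma 4.2 and Proposition 2.1 give
$$\|T^x\|\le\varepsilon^2,\qquad\|T^y\|\le\varepsilon^2,\qquad|\min\{t_j,z_j\}|\le2\varepsilon^2.\tag{12}$$
In particular,
$$\|h(x)\|\le\varepsilon\|w\|+\varepsilon^2,\qquad g_j(x)\ge-\varepsilon\|w\|-2\varepsilon^2.\tag{13}$$
Concavity implies $g_j(x)\le c(1+\|x\|)$ for a constant $c$. Together with (12), this gives $z^Tt\le c'\varepsilon^2(1+\|w\|)$ for a constant $c'$.

Fix $x'\in X$. By monotonicity of $F$ and concavity of $g$,
$$\begin{aligned}
(x-x')^TT^x&\ge F(x')^T(x-x')+\varepsilon x^T(x-x')+y^Th(x)-z^Tg(x)\\
&=F(x')^T(x-x')+\varepsilon\|w\|^2-\varepsilon x^Tx'-y^TT^y-z^Tt.
\end{aligned}$$
Thus $F(x')^T(x-x')+\varepsilon\|w\|^2$ is at most a constant multiple of $\varepsilon(1+\|w\|)$. Consequently, there is a constant $C(x')\geq0$, independent of $k$, with
$$F(x')^T(x-x')+\tfrac\varepsilon2\|w\|^2\le C(x')\,\varepsilon.\tag{14}$$

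By averaging solutions, choose $x^\circ\in S$ with $g_j(x^\circ)>0$ for all $j\notin J_S$. Decompose
$$x-x^\circ=v+q,\qquad v\in D^\perp,\quad q\in D.$$
By the definition of $D$ and Lemma 2.5 (a), every value of $F$ is orthogonal to $D$. Also, $h$ and the $g_j$, $j\in J_S$, are invariant under translations by $D$.

We claim that $v\to0$. Otherwise $\|v\|\ge\delta>0$ on a subsequence. Decrease $\delta$ so that all $g_j$, $j\notin J_S$, are positive on the closed $\delta$-ball around $x^\circ$. Put $\tau:=\delta/\|v\|\in(0,1]$. On a further subsequence, $x^\circ+\tau v$ has a limit $\tilde x$.

Inequality (14) with $x'=x^\circ$ shows that $\tau\varepsilon\|w\|^2$ is bounded, so $\tau\varepsilon\|w\|\to0$. Invariance and concavity give
$$h(x^\circ+\tau v)=\tau h(x),\qquad g_j(x^\circ+\tau v)\ge\tau g_j(x)\quad(j\in J_S).$$
Hence $\tilde x\in X$ by (13). For every $x'\in X$, (4) and (14) yield
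$$F(x')^T(x^\circ+\tau v-x')=(1-\tau)F(x')^T(x^\circ-x')+\tau F(x')^T(x-x')\le C(x')\varepsilon.$$
So $\tilde x\in S$ by (4). But $\tilde x-x^\circ$ is a vector of length $\delta$ in $D^\perp$, contrary to Lemma 2.7. This proves the claim.

It remains to bound $q$. For $j\notin J_S$ and large $k$, we have $g_j(x^\circ+v)\ge2\varepsilon^2$, and concavity gives
$$z_jF_j(x)^Tq\ge z_j\big(g_j(x^\circ+v)-g_j(x)\big).$$
If $t_j\le2\varepsilon^2$, the right-hand side is nonnegative. Otherwise $z_j\le2\varepsilon^2$ by (12), and it is at least $-2c\varepsilon^2(1+\|x\|)$. Multiplying (6) by $q$, we obtain
$$\varepsilon x^Tq\le\varepsilon^2\|q\|+2mc\,\varepsilon^2(1+\|x\|).$$
Since $x^Tq\ge\|q\|^2-\|x^\circ\|\|q\|$, both $q$ and $x$ are bounded.

Finally, (14) now implies $\varepsilon\|w\|\to0$. By (13), accumulation points of $\{x^k\}$ are feasible. $\square$

## 5 Local Convergence

We first identify the zeros of (5) near which a run is final. We then show that infinitely many stages would produce initial points arbitrarily close to such a zero.

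An admissible zero $\bar u$ of $R_{\mathcal I}$ is called *regular* if every vector in $\ker R_{\mathcal I}'(\bar u)$ has vanishing $x$-part. It need not be isolated. The Levenberg-Marquardt estimate in the next proof is that of Yamashita and Fukushima [25].

**Lemma 5.1** *Let $\bar u$ be a regular zero of $R=R_{\mathcal I}$. There are a neighbourhood $U$ of $\bar u$ and an integer $k_0$ such that every run for $\mathcal I$ started in $U$ in a stage $k\ge k_0$ is final.*

**Proof.** Let $\mathcal A:=\bar u+\ker R'(\bar u)$. All its points have $x$-part $\bar x$. Since $R$ is affine in $(y,\lambda)$ for fixed $x$, it vanishes on $\mathcal A$.

Let $\hat u$ be the projection of $u$ onto $\mathcal A$, and put $e(u):=\|u-\hat u\|$. As $u\to\bar u$,
$$R(u)=R(u)-R(\hat u)=R'(\bar u)(u-\hat u)+o(e(u)).$$
The vector $u-\hat u$ is orthogonal to $\ker R'(\bar u)$. Hence there are constants $c_1,c_2>0$ such that, near $\bar u$,
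$$c_1e(u)\le\|R(u)\|,\qquad\|R(u)\|+\|\min\{0,g(x)\}\|\le c_2e(u).\tag{15}$$
The second estimate uses $\bar x\in X$ and $\|x-\bar x\|\le e(u)$.

If $R(u)\neq0$, the step $d$ from (9) minimizes
$$\|R(u)+R'(u)d\|^2+\|R(u)\|^2\|d\|^2.$$
At $\hat u-u$ this function has value $O(e(u)^4)$, because $R'$ is locally Lipschitz continuous. With (15), it follows that $\|d\|=O(e(u))$ and $\|R(u+d)\|=O(e(u)^2)$. Thus, for some $c_3$ and all $u$ near $\bar u$,
$$\|d\|\le c_3e(u),\qquad e(u+d)\le c_3e(u)^2.$$
These bounds also hold if $R(u)=0$.

For $u^0$ close enough to $\bar u$, induction gives $e(u^{\ell+1})\le\frac12e(u^\ell)$ and $\|u^\ell-u^0\|\le2c_3e(u^0)$. The iterates therefore stay where the estimates hold, and $\lambda^\ell\ge\frac12\lambda^0$ since $\bar\lambda>0$. Moreover, $\|d^\ell\|\ge e(u^\ell)-e(u^{\ell+1})\ge\frac12e(u^\ell)$, so
$$\|d^{\ell+1}\|\le4c_3^2\|d^\ell\|^2.$$
Shrink $U$ so that $4c_3^2\|d^\ell\|\le\frac14$ for all $\ell$. Then (10) holds whenever $k\ge\max\{2c_2,4c_3^2\}$. $\square$

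The following selection will be used twice. Any infinite set of stages has an infinite subset $K$ on which the ordered list of indices with positive weight is constant and each consecutive quotient has a limit in $[1,\infty]$. Cut the list exactly where this limit is infinite, and call the resulting sets $I_1,I_2,\dots$ the *limiting groups*. Along $K$,
$$\frac{\omega_j^k}{\mu_i^k}\to\bar\lambda_j>0\quad(j\in I_i),\qquad\frac{\omega_j^k}{\mu_i^k}\to0\quad(j\notin I_1\cup\dots\cup I_i).\tag{16}$$
Since $\varepsilon_k\to0$, the indices $0$ and $m+1$ lie in different groups. For large $k\in K$, Step (S.2) produces these groups when $\theta$ is the maximum of $1$ and the quotients having a finite limit. Both associated chains are therefore candidates.

Our first application is the counterpart of [14, Theorem 5.10] for arbitrary problems.

**Theorem 5.2** *In case (b) of Theorem 4.1, no accumulation point of $\{w^k\}$ is a KKT point at which (3) is nonsingular. In particular, none is a strongly regular KKT point.*

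**Proof.** Suppose that a subsequence converges to such a point $w^*$, and select $K$ within it. The first limiting group is $I_1=\{0\}\cup J_+$, and $\mu_1^k$ has a finite limit $\bar\mu\geq1$. The initial points of the candidate $(I_1)$ converge to the admissible zero
$$\bar u=\big(x^*,\ y^*/\bar\mu,\ (1,z^*_{J_+})/\bar\mu\big).$$
Let $(v,\delta y,\delta\lambda)\in\ker R'(\bar u)$. Subtracting a multiple of the kernel vector $(0,\bar y,\bar\lambda)$, we may assume $\delta\lambda_0=0$. Then $(v,\bar\mu\,\delta y,\bar\mu\,\delta\lambda_{J_+})$ lies in the kernel of (3), so $v=0$.

Thus $\bar u$ is regular, and Lemma 5.1 produces a final run. This contradicts case (b). The last assertion follows from Proposition 2.3. $\square$

We turn to problems that may have no KKT point. The next lemma shows that (5) nevertheless certifies solutions.

**Lemma 5.3** *Let Assumption 2.6 hold. Let $\mathcal I$ be a chain not containing $m+1$, and let $\bar u$ be an admissible zero of $R_{\mathcal I}$.*

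*(a) If $\mathcal I$ does not contain $0$, all its indices belong to $J_X$.*

*(b) If $\mathcal I$ contains $0$, then $\bar x\in S$. In case (A), all its other indices belong to $J_S$.*

**Proof.** Let $x\in X$ and $v:=x-\bar x$. Then $v\in E_1$. For every index $j\ne0$ of the chain, concavity and $g_j(\bar x)=0$ give
$$0\le g_j(x)\le-F_j(\bar x)^Tv.\tag{17}$$
If $v\in E_i$, multiplying the $i$th level equation by $v$ gives
$$\sum_{j\in I_i}\bar\lambda_jF_j(\bar x)^Tv=0.\tag{18}$$
Suppose in addition that $0\notin I_i$ or $F(\bar x)^Tv=0$. Then all terms of (18) are nonpositive, hence zero. By (17) and concavity, each $g_j$ with $j\in I_i\setminus\{0\}$ vanishes on the segment from $\bar x$ to $x$. Therefore
$$g_j(x)=0,\qquad F_j(\bar x)^Tv=0,\qquad v^TF_j'(\bar x)v=0\qquad(j\in I_i\setminus\{0\}).\tag{19}$$

Assume that $X-\bar x\subseteq E_i$ and $0\notin I_i$. Then (19) holds for all $x\in X$, so $I_i\subseteq J_X$. The corresponding maps have fixed null spaces, and Lemma 2.5 (b) gives $X-\bar x\subseteq E_{i+1}$. Induction proves (a).

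If the chain contains $0$, the same induction reaches the level containing $0$. There (17) and (18) give $F(\bar x)^T(x-\bar x)\ge0$ for all $x\in X$. Hence $\bar x\in S$.

Finally, consider case (A). For $x\in S$, Lemmas 2.7 and 2.5 (a) give $v\in D_0$ and $F(\bar x)^Tv=0$. We can thus repeat the induction through all levels, with $S$ and $J_S$ in place of $X$ and $J_X$. $\square$

The limiting groups supply a system of this kind.

**Lemma 5.4** *Let Assumption 2.6 hold, and suppose that there are infinitely many stages. Then some chain $\mathcal I=(I_1,\dots,I_r)$ is a candidate in infinitely many stages and has the following properties:*

*(a) Along these stages, its initial points converge to an admissible zero $\bar u$ of $R_{\mathcal I}$.*

*(b) The maps $F_j$, $j\in I_1\cup\dots\cup I_{r-1}$, have fixed null spaces.*

*(c) Its last level contains $m+1$ in case (A) and $0$ in case (B).*

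**Proof.** By Lemma 4.3, we can select $K$ as above with $x^k\to\bar x\in X$. Let $\mathcal I$ consist of the limiting groups up to the one specified in (c). Then $\mu_i^k\ge\varepsilon_k$ for $i\le r$, and $\mu_1^k\ge1$.

For every constraint index $j$ of the chain, (16) shows that $z_j^k$ is at least a positive constant times $\varepsilon_k$. Hence $z_j^k>2\varepsilon_k^2$ for large $k\in K$. By (12), $g_j(x^k)\le t_j^k\le2\varepsilon_k^2$. Since $\bar x\in X$, we obtain $g_j(\bar x)=0$.

By (6) and (12), the vectors $\nabla h\,y^k/\mu_1^k$ are bounded. The vector $h(x^k)=h'(x^k-\bar x)$ is orthogonal to $\ker\nabla h$. Thus the bound on $T^y$ in (12) shows that the component of $y^k$ in $\ker\nabla h$ has norm at most $\varepsilon_k$. Consequently, $y^k/\mu_1^k$ is bounded, and we may assume that it has a limit $\bar y$.

The initial points now converge to $\bar u=(\bar x,\bar y,\bar\lambda)$, with $\bar\lambda>0$ given by (16). Dividing (6) by $\mu_1^k$ and taking limits proves the first level equation.

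Let $2\le i\le r$, and suppose that the first $i-1$ level equations hold. The corresponding part of $\bar u$ is then an admissible zero for $(I_1,\dots,I_{i-1})$. This chain does not contain $m+1$, and in case (B) it does not contain $0$. By Lemma 5.3, its indices lie in $\{0\}\cup J_S$ in case (A), and in $J_X$ in case (B). Its maps therefore have fixed null spaces, and Lemma 2.5 (a) gives
$$P_iF_j(x^k)=0\qquad(j\in I_1\cup\dots\cup I_{i-1}).$$
This identity is exact at $x^k$, so the size of the earlier weights is irrelevant. Since also $P_i\nabla h=0$, equations (6) and (12) yield
$$\Big\|P_i\sum_{j\notin I_1\cup\dots\cup I_{i-1}}\frac{\omega_j^k}{\mu_i^k}F_j(x^k)\Big\|\le\frac{\varepsilon_k^2}{\mu_i^k}\le\varepsilon_k.$$
By (16), the limit is the $i$th level equation. The induction proves both (a) and (b). $\square$

**Lemma 5.5** *The zero $\bar u$ in Lemma 5.4 is regular.*

**Proof.** Let $(v,\delta y,\delta\lambda)\in\ker R_{\mathcal I}'(\bar u)$. Linearizing the last line of (5) gives $v\in E_1$, and $F_j(\bar x)^Tv=0$ for every constraint index $j$ of the chain.

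Suppose that $v\in E_i$. Multiplying the $i$th level equation by $v$ gives (18). The level contains at most one of the indices $0$ and $m+1$, so $F_j(\bar x)^Tv=0$ for all $j\in I_i$. When the linearized level equation is multiplied by $v$, the terms with $\delta\lambda$ and $\delta y$ therefore disappear, leaving
$$\sum_{j\in I_i}\bar\lambda_j\,v^TF_j'(\bar x)v=0.$$
Every $F_j$ is monotone, so $v^TF_j'(\bar x)v=0$ for all $j\in I_i$. If $i<r$, Lemmas 5.4 (b) and 2.5 (b) give $v\in E_{i+1}$.

By induction, these conclusions hold on the last level. In case (A), the index $m+1$ gives $\|v\|^2=0$. In case (B), we have $\bar x=x^*$ by Lemmas 5.3 and 2.7. Then $h'v=0$, $F(x^*)^Tv=0$ and $v^TF'(x^*)v=0$, so again $v=0$. $\square$

The main result follows from these lemmas.

**Theorem 5.6** *Let Assumption 2.6 hold, and let $F'$ and the Hessians of $g$ be locally Lipschitz continuous. For every starting point $w^0\in W$, Algorithm 3.1 has the following properties:*

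*(a) After finitely many iterations it enters a final run. From then on it takes only fast steps, each requiring one evaluation of the data and their derivatives and at most one linear system.*

*(b) The iterates $u^\ell$ of this run converge to a point $\bar u=(\bar x,\bar y,\bar\lambda)$, and $\bar x$ solves VIP$(X,F)$.*

*(c) The convergence of $\{u^\ell\}$ is Q-quadratic. In particular, its primal part converges R-quadratically to $\bar x$.*

*These statements hold whether or not the KKT system (1) is solvable.*

**Proof.** Lemma 4.2 excludes case (c) of Theorem 4.1. In case (b), every candidate of every stage is tried and abandoned. By Lemmas 5.4 and 5.5, however, the initial points of one candidate approach a regular zero along infinitely many stages. This contradicts Lemma 5.1.

Hence case (a) of Theorem 4.1 occurs, which gives statements (a) and (c) and the admissibility of $\bar u$. The chain of the final run is complete. Applying Lemma 5.3 (b) to its levels up to the one containing $0$ shows that $\bar x\in S$. $\square$

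**Corollary 5.7** *Let $h$ be affine, and let each $-g_j$ be convex with a locally Lipschitz Hessian whose null space is independent of $x$. The conclusions of Theorem 5.6 hold in each of the following situations:*

*(a) $X\ne\emptyset$, and $F$ is strongly monotone with a locally Lipschitz Jacobian.*

*(b) $F=\nabla f$, where $f$ has the properties required of $-g_j$ and attains its minimum on $X$.*

**Proof.** In both situations $S\ne\emptyset$ and $F$ has a fixed null space. Thus Assumption 2.6 holds with (A). $\square$

## 6 An Example and a Lower Bound

The following constraints are of a type familiar from error bounds for convex quadratic inequalities [23].

**Example 6.1** Let $m=n\ge2$ and $p=0$. With $e_j$ the $j$th unit vector, put
$$F(x):=x-e_n,\qquad g_1(x):=-x_1^2,\qquad g_j(x):=x_{j-1}-x_j^2\quad(j=2,\dots,n).$$
Then $X=S=\{0\}$. All constraint gradients at $0$ are orthogonal to $e_n$, whereas $F(0)=-e_n$. Hence there is no KKT point. By [14, Proposition 2.6 and Theorem 4.2], the primal-dual iterates of the method in [14] have no accumulation point.

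The Fritz John system is solvable but highly singular. Take $x_j=\tau^{2^{n-j}}$ with $\tau\downarrow0$, give $g_1$ the multiplier $1$, and set all other multipliers, including that of $F$, to zero. The residual is $O(\tau^{2^{n-1}})$, while $\|x\|\ge\tau$. So this system has no local error bound with exponent greater than $2^{1-n}$ at the limit point.

Corollary 5.7 applies for every $n$. To see the effect of the levels, consider the chain $(\{1\},\dots,\{n\},\{0\})$. Here $E_i=\{v\mid v_1=\dots=v_{i-1}=0\}$, and the first $n$ level equations reduce to $2\lambda_ix_i=0$.

We next show that the null space condition cannot simply be deleted, whichever deterministic method is used. The proof is a resisting-oracle construction in the manner of [16].

**Proposition 6.2** *There is a constant $\alpha\in(0,1)$ with the following property. Let $n=m=1$, $p=0$ and $F(x)=x$. Consider any deterministic method that accesses $g$ only by evaluating $g,g',g''$ at successively chosen points $\tau_0,\tau_1,\dots$. Then there is a concave $C^3$ function $g$ for which $X$ consists of one point $x^*$ and*
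$$|\tau_k-x^*|\ge\tfrac23\alpha^{k+1}\quad\text{for all }k.$$

**Proof.** Choose a $C^\infty$ function $\chi$ with compact support in $(-1,1)$ that equals $1$ on $[-\frac12,\frac12]$. Define
$$Q_\pm(t):=t^4+\chi(t)\big((t\mp\alpha)^4-t^4\big).$$
For $\frac12\le|t|\le1$, we have $Q_\pm''(t)=12t^2+O(\alpha)$. Fix $\alpha\le\frac14$ so small that both functions are convex.

We construct smooth convex functions $f_k$ with
$$f_k(t)=(t-c_k)^4\quad\text{on }U_k:=[c_k-\alpha^k,c_k+\alpha^k].$$
Start with $c_0=0$ and $f_0(t)=t^4$. When $\tau_k$ is requested, choose the sign in $c_{k+1}:=c_k\pm\alpha^{k+1}$ so that $|\tau_k-c_{k+1}|\ge\alpha^{k+1}$. With the same sign, put
$$f_{k+1}(t):=\alpha^{4k}Q_\pm\big((t-c_k)/\alpha^k\big)\quad\text{on }U_k,$$
and $f_{k+1}:=f_k$ elsewhere. Since $2\alpha\le\frac12$, this function has the required form on $U_{k+1}\subset U_k$. Answer the request with $-f_{k+1}$.

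All later changes are supported in a compact subset of the interior of $U_{k+1}$. This interior does not contain $\tau_k$, so the answer remains valid.

The $C^3$ norm of $f_{k+1}-f_k$ is $O(\alpha^k)$. Hence $f_k$ converges to a convex $C^3$ function $f$, which vanishes at $x^*:=\lim c_k$. Outside $U_k$ we have $f=f_k>0$, so $x^*$ is its only zero. Take $g:=-f$. The estimate follows from
$$|x^*-c_{k+1}|\le\frac{\alpha^{k+2}}{1-\alpha}\le\frac{\alpha^{k+1}}3.\qquad\square$$

The iterates of a method may be counted among its evaluation points. With a bounded number of evaluations per iteration, it therefore cannot converge R-superlinearly on this problem. The problem satisfies all of Assumption 2.6 except the null space condition on $-\nabla g$.

## 7 Final Remarks

For the monotone problems of Assumption 2.6, we have shown that a QP-free method can converge globally and quadratically without any KKT point. In case (A), solvability replaces both the strong regularity and the accumulation point hypothesis of [14, Theorem 5.10].

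Outside this class we have proved only Theorems 4.1 and 5.2. There, a final run may converge to a Fritz John point that is not a KKT point. We have also not treated the case of merely continuous derivatives, for which [14] obtains a superlinear rate.

The analysis assumes exact arithmetic, including the computation of the subspaces $E_i$. It gives no bound on the number of stages, and we have made no numerical tests. Two extensions remain open here: constraint Hessians of constant rank whose null spaces vary with $x$, and monotone maps with a skew-symmetric part for which neither (A) nor (B) holds.
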